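# Proving the collapse of nearest-neighbor resampling with isolation partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldous and Feng associate with a distribution $p$ on a metric space the Markov chain that jumps to the nearer of two samples from $p$, and then replace $p$ by the stationary distribution of this chain. Simulations by Aldous, Cruz and Feng suggest that repeating the replacement typically leads to a point mass. We prove this for every finite metric space and almost every $p$. On $n$ points, a slightly perturbed distribution collapses in $O(n\log n)$ rounds, and this order is optimal. The proof treats each jump as an isolation partitioning, the construction behind Isolation Kernel, and shows that the iteration expands a volume at a rate that does not depend on the metric. In continuous time, collapse holds for any number of samples. We also show that exceptional starts may fail to converge at all, and that the companion prediction for the farther of two samples fails on an open set of planar configurations.

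## 1 Introduction

A probability distribution $p$ on a metric space defines a simple Markov chain: draw two independent points from $p$, and move to the one nearer to the current state. Its stationary distribution $N(p)$ is again a distribution on the same space, so the construction can be repeated. Aldous and Feng [1] introduced this iteration, and Aldous, Cruz and Feng [2] studied it numerically. Unless a symmetry prevents it, the iterates appear to concentrate on one point.

No general reason for this behavior has been found. The question is: *does iterated nearest-neighbor resampling collapse to a single point, whatever the metric?*

The existing arguments exclude fixed points in particular spaces by using the geometry of those spaces. Excluding fixed points does not give convergence, and a general metric space offers little geometry to work with.

Ting, Washio, Zhu and Xu [3] avoid geometry in their analysis of Isolation Kernel. They use Voronoi partitions whose sites are drawn independently from one distribution. Such sites are exchangeable, and each is isolated in its own cell, whatever the metric or the dimension. A step of the Aldous–Feng chain moves a point to the site of its cell in exactly this kind of partition. We show that these two properties control the Jacobian of $N$, and that the Jacobian forces collapse.

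The contributions of this paper are:

I. Showing that $N$ expands a natural volume on the probability simplex by a factor of at least $\exp\big((1-\|p\|_2^2)/2\big)$, in every finite metric space. In particular, every fixed point other than a point mass is linearly unstable.

II. Proving the collapse conjecture for all finite metric spaces. The distributions that do not converge to a point mass form a closed set of Lebesgue measure zero.

III. Determining the worst-case collapse time after a random perturbation of size $n^{-2}$. It is $\Theta(n\log n)$ on $n$ points.

IV. Proving collapse for any number of samples when the distribution is updated in continuous time.

V. Constructing two counterexamples. In one, the iterates have no limit. In the other, the rule that chooses the farther sample keeps four points, where two were predicted.

The results concern finitely supported distributions. We do not settle the case of infinite support, or the discrete iteration with three or more samples.

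## 2 Related work

### 2.1 Iterated resampling

Let $(S,m)$ be a compact metric space, and let $1\le j\le\psi$ with $\psi\ge2$. From a state $s$, draw $\psi$ independent points from $p$ and jump to the $j$-th closest, breaking ties uniformly. This chain has a unique stationary distribution $\pi_{j,\psi}(p)$ [1, Theorem 1]. We write
$$N=\pi_{1,2},\qquad F=\pi_{2,2}$$
for the maps given by the nearer and the farther of two samples.

Three issues arising from [1, 2] are relevant here:

a) The iterates $N^t(p)$ are predicted to converge to a point mass, for typical $p$.

b) The iterates $F^t(p)$ are predicted to converge to the uniform distribution on two points, for typical $p$.

c) It was not known whether the iterates converge from every starting distribution.

The predictions are informal and allow exceptions caused by symmetry. On a finite space, we take "typical" to mean Lebesgue-almost every.

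The closest rigorous results are in [1]. They describe the fixed points of $N$ and $F$ on special spaces, including an interval and the leaves of a binary tree. We know of no earlier convergence theorem that covers all finite spaces.

### 2.2 Isolation Kernel

Isolation Kernel [4] measures the similarity of two points by how often they share a cell of a random partition. In the Voronoi version [5], the cells belong to $\psi$ sites sampled from the data. The analysis in [3] starts from the following fact.

**Lemma 1** ([3, Lemma 3]). *Let $z_1,\dots,z_\psi$ be independent sites from any distribution. Assign a point $s$ to its nearest site, breaking ties uniformly. Then $s$ is assigned to each of the $\psi$ sites with probability $1/\psi$.*

The proof in [3] uses a density. The statement also holds with atoms, because permuting the sites preserves their joint law.

We use two features of these partitions:

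- **Exchangeability.** The sites play identical roles, as in Lemma 1.
- **Isolation.** If a site is located at $s$, then $s$ is assigned to a site at its own location.

In [3], a metric-free estimate for one partition is compounded over $t$ partitions to bound the probability of a collision. Our argument has a similar shape, compounding a Jacobian over $t$ rounds. The collision bound of [3] is not used.

### 2.3 Volume arguments

Volume in logarithmic coordinates is a classical tool for ruling out stable equilibria of replicator dynamics [6, 7, 8]. Cheung and Piliouras [9] showed that multiplicative weights updates expand such a volume in zero-sum games. Reinforcement by pairwise comparisons in a fixed tournament is studied in [10].

In the zero-sum settings of these works, the comparison matrix is fixed. Here it depends on the unknown stationary distribution, which adds a second factor to the Jacobian. Also, small masses can decay doubly exponentially, so that logarithmic coordinates leave room for exponential volume growth. Lemma 4 deals with the first difficulty, and the proof of Theorem 2 with the second.

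## 3 Analyzing collapse in terms of volume

Let $|S|=n\ge2$. Let $\Delta$ be the simplex of distributions on $S$, and let $\lambda$ be the uniform probability measure on $\Delta$. For $s\in S$, define the matrix
$$\sigma_s(y,z)=\operatorname{sign}\big(m(s,z)-m(s,y)\big).$$
The chain that chooses the nearer of two sites has transition matrix
$$K_p(s,y)=p_y\big(1+(\sigma_sp)_y\big).\tag{1}$$
For the farther site, replace $\sigma_s$ by $-\sigma_s$. The two features in Section 2.2 become
$$\sigma_s^\top=-\sigma_s,\qquad \sigma_s(s,z)=1\quad(z\ne s).\tag{2}$$

**Lemma 2.** *The stationary distribution $q=N(p)$ is unique, and it is a smooth function of $p$. Moreover:*

a) $\|N(p)-N(p')\|_1\le4\|p-p'\|_1$.

b) $p_y^2\le q_y\le2p_y$, *so $p$ and $q$ have the same support.*

c) $\dfrac{q_y}{1-q_y}\ge\Big(\dfrac{p_y}{1-p_y}\Big)^2$ *whenever $p_y<1$.*

*All statements except (c) also hold for $F$.*

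**Definition 1.** The **collapse time** of $p$ is
$$T(p)=\inf\{t\ge0:\ \max_yN^t(p)_y>2/3\}.$$

By Lemma 2(c), the mass outside the leading point is at most $2^{-2^i}$ at time $T(p)+i$. Thus $N^t(p)$ converges to a point mass if and only if $T(p)<\infty$.

**Definition 2.** For $U\subseteq S$, let $\Delta_U$ be the set of distributions with support exactly $U$. Fix $y_0\in U$. The **log-volume** $\omega_U$ on $\Delta_U$ is Lebesgue measure in the coordinates
$$\xi_y=\ln(p_y/p_{y_0}),\qquad y\in U\setminus\{y_0\}.$$

The matrix $\partial p_y/\partial\xi_z=p_y(\mathbf 1_{y=z}-p_z)$, with $y,z\ne y_0$, has determinant $\prod_{y\in U}p_y$. Hence
$$d\omega_U=\frac{dp}{\prod_{y\in U}p_y},\tag{3}$$
where $dp$ is Lebesgue measure in any $|U|-1$ of the masses. In particular, $\omega_U$ does not depend on $y_0$.

The restriction of $N$ to $\Delta_U$ is the map $N$ of the metric space $U$. Results for full support therefore apply on every face.

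### 3.1 The map $N$ expands log-volume

The first lemma uses exchangeability alone.

**Lemma 3.** *The map $N$ is injective on $\Delta_S$.*

The second uses isolation. The chain stays at $s$ exactly when some site is located at $s$. The trace of $K_p$ is therefore the expected number of distinct site locations, $2-\|p\|_2^2$, for every metric.

**Lemma 4.** *Let $p\in\Delta_S$, and let $1,\zeta_2,\dots,\zeta_n$ be the eigenvalues of $K_p$, with multiplicity. Then*
$$\prod_{i=2}^n|1-\zeta_i|\le\exp\Big(-\frac{1-\|p\|_2^2}{2}\Big).$$

**Theorem 1.** *Let $|U|\ge2$ and $p\in\Delta_U$. The absolute Jacobian $J(p)$ of $N$ with respect to $\omega_U$ satisfies*
$$J(p)\ge\exp\Big(\frac{1-\|p\|_2^2}{2}\Big)>1.$$
*In particular, at every fixed point other than a point mass, the derivative of $N$ has an eigenvalue of modulus greater than one.*

### 3.2 Almost every distribution collapses

Theorem 1 does not by itself give collapse. Log-volume is infinite, and orbits can move toward the boundary of the simplex very quickly.

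We therefore fix a time horizon and delete any mass that becomes too small to matter before that horizon. Each deletion costs a factor polynomial in the horizon, and fewer than $n$ points are deleted. The expansion is exponential in the horizon, so it outweighs these costs.

**Theorem 2.** *For every metric space with $n$ points and every integer $t\ge n$,*
$$\lambda\{p:\ T(p)>t\}\le(4t)^{2n}e^{-t/12}.$$
*Consequently, $N^t(p)$ converges to a point mass for all $p$ outside a closed set of Lebesgue measure zero.*

**Corollary 1.** *Let $p_0\in\Delta$ be arbitrary, let $0<\eta\le1$ and $0<\varepsilon<1$, and put $p=(1-\eta)p_0+\eta p'$ with $p'\sim\lambda$. With probability at least $1-\varepsilon$,*
$$T(p)\le C\big(n\ln(n/\eta)+\ln(1/\varepsilon)\big),$$
*where $C$ is an absolute constant.*

Appendix A contains the proofs for this section.

Thus **prediction (a) holds in every finite metric space, with a time bound that does not depend on the metric or its dimension.**

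### 3.3 The role of the sample size $\psi$

For general $\psi\ge2$, let $K^{(\psi)}_p$ be the chain that jumps to the nearest of $\psi$ sites. Consider the equation
$$\dot p=pK_p^{(\psi)}-p.\tag{4}$$
It describes a large population in which each member, at rate one, samples $\psi$ members and moves to the nearest. Its rest points are exactly the fixed points of $\pi_{1,\psi}$.

**Lemma 5.** *On $\Delta_S$, the divergence of (4) with respect to log-volume is at least*
$$\frac\psi2\sum_sp_s(1-p_s)^{\psi-1}.$$

This bound is half the expected number of sites that share their location with no other site. It again does not depend on the metric.

**Theorem 3.** *For every finite metric space and every $\psi\ge2$, the solution of (4) converges to a point mass for almost every initial distribution. Every rest point other than a point mass is linearly unstable.*

## 4 Verification on solvable spaces

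We test the limits of these results on three spaces where the iteration can be computed exactly. The calculations are in Appendix B.

### 4.1 Equal distances: the time bound is optimal

A regular simplex is the extreme case of distance concentration. Collapse still occurs there, and it is as slow as Corollary 1 permits.

**Proposition 1.** *Let $n\ge4$, and let all nonzero distances be equal. If $p_0$ is uniform and $0<\eta\le n^{-2}$, then for every $p'\in\Delta$,*
$$T\big((1-\eta)p_0+\eta p'\big)>\frac n4\ln\frac1{3\eta n}.$$

For $\eta=n^{-2}$, the upper and lower bounds are both of order $n\log n$.

### 4.2 Nearly equal distances: the iterates can cycle

Voronoi partitions respond to the order of distances, however small the differences are. This lets us place a rock–paper–scissors game inside an almost regular simplex. The construction borrows the idea of nontransitive dice [11].

**Proposition 2.** *There are a set of $24$ points in Euclidean space and a distribution $p$ on it for which neither $N^t(p)$ nor $F^t(p)$ converges.*

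This answers question (c) negatively. The exceptional set in Theorem 2 cannot be removed, even if limits other than point masses are allowed.

### 4.3 Quadrilaterals: the farther sample can keep four points

Label four points by $(s_1,s_2)\in\{-1,1\}^2$, and suppose that for every $s$,
$$m\big(s,(s_1,-s_2)\big)<m\big(s,(-s_1,s_2)\big)<m(s,-s).\tag{5}$$
The vertices of a non-square rectangle satisfy (5), and so do all sufficiently small perturbations of them.

**Proposition 3.** *Under (5), for every fully supported $p$, the iterates $F^t(p)$ converge to a fully supported distribution.*

Prediction (b) therefore fails on an open set of planar configurations, from every fully supported start. Almost all of these configurations have six distinct distances and no nontrivial isometry, although their distance rankings are those of a rectangle.

## 5 Discussion

The proofs of Theorems 1 and 2 use only (2) and the bound $|\sigma_s(y,z)|\le1$. They do not use the triangle inequality or the symmetry of $m$. They therefore apply to any dissimilarity under which each point is strictly closest to itself.

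A natural approach to collapse is to look for a measure of spread that forces every orbit to settle. Proposition 2 shows that some orbits never settle. The volume argument succeeds because it treats sets of starting points and can ignore a null set.

Two cases remain open. The first is the discrete iteration of $\pi_{1,\psi}$ for $\psi\ge3$. Theorem 3 concerns a different dynamics with the same fixed points, and the skew-symmetric structure behind Theorem 1 is special to two sites.

The second is infinite support. In any compact metric space, Theorem 2 shows that collapsing distributions are weakly dense, since finitely supported distributions are. It does not determine the fate of a given distribution without atoms.

## 6 Conclusions

Iterated resampling by the nearer of two points collapses from almost every start, in every finite metric space. Three facts account for this:

(a) exchangeability of the sites prevents the direct effect of resampling from shrinking log-volume;

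(b) isolation fixes the trace of the transition matrix and makes the passage to the stationary distribution strictly expanding; and

(c) the expansion compounds over rounds, while the losses at the boundary are only polynomial in the number of rounds.

The resulting time bound has optimal order, and the same two properties of isolation partitions give collapse in continuous time for every sample size.

## Appendix A: Proofs of lemmas and theorems

Throughout, $V=\{v\in\mathbb R^S:\sum_yv_y=0\}$.

### Proof of Lemma 2

For $E\subseteq S$, skew-symmetry in (1) gives
$$|K_p(s,E)-p(E)|=\Big|\sum_{y\in E,\,z\notin E}\sigma_s(y,z)p_yp_z\Big|\le p(E)(1-p(E))\le\frac14.$$
Thus $\|K_p(s,\cdot)-p\|_1\le1/2$. For $v\in V$,
$$\|vK_p\|_1=\Big\|\sum_sv_s\big(K_p(s,\cdot)-p\big)\Big\|_1\le\frac12\|v\|_1.\tag{6}$$
So $I-K_p$ is invertible on $V$. Stationarity is the equation $(q-p)(I-K_p)=pK_p-p$ in $V$. Its solution is therefore unique and smooth in $p$.

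(a) The row $K_p(s,\cdot)$ is obtained from $p\otimes p$ by a random choice rule that does not depend on $p$. Hence
$$\|K_p(s,\cdot)-K_{p'}(s,\cdot)\|_1\le\|p\otimes p-p'\otimes p'\|_1\le2\|p-p'\|_1.$$
With $q'=N(p')$, we have $q-q'=(q-q')K_p+q'(K_p-K_{p'})$. Now (6) gives (a).

(b) The chain moves to $y$ if both sites are at $y$, and it can move to $y$ only if at least one is. So $p_y^2\le K_p(s,y)\le2p_y$. Average over $s\sim q$.

(c) The chain leaves $y$ exactly when neither site is at $y$. The stationary flows out of and into $y$ are equal, so
$$q_y(1-p_y)^2=\sum_{s\ne y}q_sK_p(s,y)\ge(1-q_y)p_y^2.$$

Only (c) used the sign of $\sigma_s$. ∎

### Proof of Lemma 3

Suppose $N(p)=N(p')=q$, and put $A=\sum_sq_s\sigma_s$. By (1),
$$q_y/p_y=1+(Ap)_y,\qquad q_y/p'_y=1+(Ap')_y.$$
Since $A$ is skew-symmetric,
$$0=(p-p')^\top A(p-p')=\sum_y(p_y-p'_y)\Big(\frac{q_y}{p_y}-\frac{q_y}{p'_y}\Big)=-\sum_y\frac{q_y(p_y-p'_y)^2}{p_yp'_y}.$$
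Every $q_y$ is positive, so $p=p'$. ∎

### Proof of Lemma 4

Write $K=K_p$ and $g=1-\|p\|_2^2$. By (1) and (2), $K(s,s)=p_s(2-p_s)$. Therefore
$$\sum_{i\ge2}\zeta_i=\operatorname{tr}K-1=g.$$
For $y\ne s$ we have $\sigma_s(y,s)=-1$, so $(\sigma_sp)_y\le1-2p_s$. It follows that for all $y$,
$$K(s,y)/p_y\le K(s,s)/p_s.\tag{7}$$

Schur's inequality [12] states that the sum of the squared moduli of the eigenvalues of a matrix is at most the sum of the squared moduli of its entries. Apply it to $P^{1/2}KP^{-1/2}$, where $P=\operatorname{diag}(p)$. With (7), this gives
$$1+\sum_{i\ge2}|\zeta_i|^2\le\sum_{s,y}\frac{p_s}{p_y}K(s,y)^2\le\sum_sK(s,s)\sum_yK(s,y)=1+g.$$
Finally,
$$|1-\zeta|^2=1-2\operatorname{Re}\zeta+|\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2).$$
Multiplying over the eigenvalues gives $\prod_{i\ge2}|1-\zeta_i|^2\le e^{-2g+g}=e^{-g}$. ∎

### Proof of Theorem 1

We may take $U=S$. Put
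$$q=N(p),\qquad A=\sum_sq_s\sigma_s,\qquad P=\operatorname{diag}(p),\qquad H=\operatorname{diag}(q_y/p_y).$$
Differentiate $q=K_p^\top q$ in a direction $u\in V$, and let $v\in V$ be the derivative of $q$. By (1),
$$(I-K_p^\top)v=Mu,\qquad M=H+PA.\tag{8}$$

Since $q_y/p_y=1+(Ap)_y$ and $A^\top=-A$,
$$\mathbf 1^\top M=\mathbf 1^\top+(Ap)^\top+p^\top A=\mathbf 1^\top.$$
Thus $M$ preserves $V$ and induces the identity on $\mathbb R^S/V$. Hence $\det(M|_V)=\det M$.

Let $D=H^{-1}P$, a positive diagonal matrix. The matrix $D^{1/2}AD^{1/2}$ is real and skew-symmetric, so its nonzero eigenvalues occur in pairs $\pm i\beta$ with $\beta$ real. Therefore
$$\det M=\det H\cdot\det\big(I+D^{1/2}AD^{1/2}\big)\ge\det H=\prod_y\frac{q_y}{p_y}.$$

The matrix $K_p^\top$ also preserves $V$ and induces the identity on the quotient. Its eigenvalues on $V$ are thus $\zeta_2,\dots,\zeta_n$. By (3), (8) and Lemma 4,
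$$J(p)=\prod_y\frac{p_y}{q_y}\cdot\frac{\det M}{\prod_{i\ge2}|1-\zeta_i|}\ge\exp\Big(\frac{1-\|p\|_2^2}2\Big).$$
At a fixed point, $J(p)$ is the product of the moduli of the eigenvalues of the derivative. One of them must exceed one. ∎

### Proof of Theorem 2

Fix $t\ge n$, and set
$$\delta=4^{-t}/n^2,\qquad L=\ln(1/\delta).$$
For each $y$, we have $\lambda\{p_y<\delta\}=1-(1-\delta)^{n-1}\le n\delta$. So the starts with some mass below $\delta$ have measure at most $4^{-t}$. We now consider the other starts.

**Step 1: a truncated orbit.** Let $R$ delete all masses below $\delta$ and renormalize. Then $\|R(q)-q\|_1\le2n\delta$. Define
$$x_0=p,\qquad x_{i+1}=R(N(x_i)).$$
Every nonzero mass of every $x_i$ is at least $\delta$.

By Lemma 2(a), the errors $e_i=\|x_i-N^i(p)\|_1$ satisfy $e_0=0$ and $e_{i+1}\le4e_i+2n\delta$. Hence, for $i\le t$,
$$e_i\le\frac{2n\delta\,4^t}{3}\le\frac13.$$
Two distributions differ at any one point by at most half their $\ell_1$ distance. If $T(p)>t$, then all masses of $x_0,\dots,x_t$ are at most $2/3+1/6=5/6$. So $\|x_i\|_2^2\le5/6$, and Theorem 1 gives
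$$J(x_i)\ge e^{1/12}\qquad(0\le i\le t).\tag{9}$$

**Step 2: fixing the supports.** The supports of the $x_i$ form a chain $S=U_0\supseteq U_1\supseteq\dots\supseteq U_t$. A chain is determined by when, if ever, each point is deleted. There are therefore at most $(t+1)^n$ chains.

Fix one chain. Let $E$ be the set of starts with all masses at least $\delta$, with $T(p)>t$, and with this chain of supports. Let $\mu_i$ be the image of $\lambda|_E$ under $p\mapsto x_i$. We claim that, as measures,
$$\mu_i\le e^{-i/12}(2L)^{n-|U_i|}\,\omega_{U_i}\qquad(0\le i\le t).\tag{10}$$

**Step 3: proof of (10).** By (3), the density of $\lambda$ with respect to $\omega_S$ is $(n-1)!\prod_yp_y\le(n-1)!/n^n\le1$. This is the case $i=0$.

Assume (10) for some $i<t$. On $\Delta_{U_i}$, the map $N$ is smooth and injective, with nonzero Jacobian. By (9), $\mu_i$ is concentrated where $J\ge e^{1/12}$. The change of variables formula gives
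$$N_*\mu_i\le e^{-(i+1)/12}(2L)^{n-|U_i|}\,\omega_{U_i}.$$

Choose the reference point $y_0$ in $U_{i+1}$. For a start in $E$, put $q=N(x_i)$. Each deleted point $y\in U_i\setminus U_{i+1}$ satisfies
$$\delta^2\le q_y<\delta\le q_{y_0}\le1,$$
where the first inequality is Lemma 2(b). Thus its coordinate $\xi_y$ lies in $[-2L,0]$.

The map $R$ forgets these coordinates and leaves the others unchanged. Integrating them out multiplies the bound on the density by at most $2L$ per deleted point. This proves (10) for $i+1$.

**Step 4: summation.** Each logarithmic coordinate of $x_t$ lies in $[-L,L]$. By (10),
$$\lambda(E)=\mu_t(\Delta_{U_t})\le e^{-t/12}(2L)^{n-1}.$$
Since $t\ge n$, we have $2L=2t\ln4+4\ln n\le5t$. Summing over the chains gives
$$\lambda\{T>t\}\le4^{-t}+(2t)^n(5t)^{n-1}e^{-t/12}\le(4t)^{2n}e^{-t/12}.$$

Letting $t\to\infty$ shows that $\{T=\infty\}$ is null. It is closed because it is the intersection of the closed sets $\{p:\max_yN^t(p)_y\le2/3\}$. Outside it, Lemma 2(c) gives convergence to a point mass. ∎

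### Proof of Corollary 1

The law of $p$ has density at most $\eta^{-(n-1)}$ with respect to $\lambda$. There is an absolute constant $C_0$ such that $t\ge C_0n\ln n$ implies both $t\ge n$ and $(4t)^{2n}\le e^{t/24}$. For such integers $t$, Theorem 2 gives
$$\Pr(T(p)>t)\le\eta^{-(n-1)}e^{-t/24}.$$
This is at most $\varepsilon$ once also $t\ge24\big(n\ln(1/\eta)+\ln(1/\varepsilon)\big)$. ∎

### Proof of Lemma 5

Place a marked site at $y$. Let $w_s(y)$ be the probability that $s$ chooses it when the other $\psi-1$ sites are drawn from $p$. Let $\tilde w_s(y)$ be the same probability when one of the other sites is also placed at $y$, and the remaining $\psi-2$ are drawn from $p$.

By exchangeability, $K^{(\psi)}_p(s,y)=\psi p_yw_s(y)$. So (4) reads
$$\dot p_y=p_y(h_y-1),\qquad h_y=\psi\sum_sp_sw_s(y)\in[0,\psi].\tag{11}$$
Lemma 1 gives $\sum_yp_yh_y=1$.

Let $\partial_y$ denote differentiation in the direction $\mathbf e_y-p$, where $\mathbf e_y$ is the point mass at $y$. In logarithmic coordinates, $\dot\xi_y=h_y-h_{y_0}$ and $\partial/\partial\xi_y=p_y\partial_y$. Since $\sum_yp_y(\mathbf e_y-p)=0$, the divergence is
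$$\operatorname{div}=\sum_{y\ne y_0}p_y\partial_y(h_y-h_{y_0})=\sum_yp_y\,\partial_yh_y.$$
The function $h_y$ is multilinear in $\psi$ copies of $p$: one for $s$ and $\psi-1$ for the competing sites. Hence
$$\partial_yh_y=\psi w_y(y)+\psi(\psi-1)\sum_sp_s\tilde w_s(y)-\psi h_y.$$
It follows that
$$\operatorname{div}=\psi\sum_sp_s\Big[w_s(s)+(\psi-1)\sum_yp_y\tilde w_s(y)-1\Big].\tag{12}$$

Fix $s$ and draw $\psi-1$ sites from $p$. Let $B$ be the number located at $s$, and let $r\ge1$ be the number tied for nearest to $s$. By isolation,
$$w_s(s)=\mathbb E\frac1{B+1}.$$
Given $r$, exchangeability shows that the first site is among the nearest with probability $r/(\psi-1)$. If it is, and a duplicate of it is added, then it is chosen with probability $1/(r+1)$. Otherwise it is not chosen. Thus
$$(\psi-1)\sum_yp_y\tilde w_s(y)=\mathbb E\frac r{r+1}.$$

The bracket in (12) is therefore $\mathbb E\big[\frac1{B+1}-\frac1{r+1}\big]$. If $B\ge1$, then $r=B$ and the difference vanishes. If $B=0$, the difference is at least $1/2$. Since $\Pr(B=0)=(1-p_s)^{\psi-1}$, the lemma follows. ∎

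### Proof of Theorem 3

The vector field is polynomial, and by (11) it preserves the simplex and each of its faces. Bounding the flows into and out of $y$ as in Lemma 2(c) gives
$$\dot p_y\ge(1-p_y)p_y^\psi-p_y(1-p_y)^\psi.$$
The right side is positive for $1/2<p_y<1$. So once a mass exceeds $1/2$, it converges to one.

Let $Z_b$ be the set of starts with logarithmic coordinates in $[-b,b]^{n-1}$ whose masses never exceed $1/2$. Along their orbits, Lemma 5 gives divergence at least $\psi2^{-\psi}$. By Liouville's formula, the image of $Z_b$ at time $\tau$ has log-volume at least
$$\omega_S(Z_b)\exp(\psi2^{-\psi}\tau).$$
By (11), $|\dot\xi_y|\le\psi$. The same image therefore lies in a box of log-volume $(2b+2\psi\tau)^{n-1}$. Letting $\tau\to\infty$ forces $\omega_S(Z_b)=0$. Taking the union over integers $b$ proves the first statement.

At a rest point with at least two points in its support, apply Lemma 5 on that support. The linearization has positive trace, so it has an eigenvalue with positive real part. ∎

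## Appendix B: Calculations for the solvable spaces

### Proof of Proposition 1

With equal distances, $K_p(s,y)=p_y(1-p_s)$ for $y\ne s$. Detailed balance gives
$$N(p)_y\ \propto\ \frac{p_y}{1-p_y}.$$
Let $\ell(p)=\ln(p_{\max}/p_{\min})$. If $\ell(p)\le\ln2$, then $p_{\max}\le2/n\le1/2$. Also $p_{\max}-p_{\min}\le p_{\max}\ell(p)$. In this case,
$$\ell(N(p))=\ell(p)+\ln\frac{1-p_{\min}}{1-p_{\max}}\le\ell(p)+\frac{p_{\max}-p_{\min}}{1-p_{\max}}\le\Big(1+\frac4n\Big)\ell(p).$$
Initially, $\ell\le\eta n/(1-\eta)\le2\eta n$. By induction, for every integer $0\le t\le\frac n4\ln\frac1{3\eta n}$,
$$\ell(N^t(p))\le2\eta n\,e^{4t/n}\le\frac23<\ln2.$$
At all these times, every mass is at most $1/2$. ∎

### Proof of Proposition 2

Let $S=\mathbb Z_3\times\mathbb Z_8$. For distinct points $(v,g)$ and $(i,g')$, call the circular distance $\ell\in\{0,1,2,3,4\}$ between $g$ and $g'$ their *level*. Give them distance $1+\epsilon k$, where
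$$k=\begin{cases}0,&\ell=0,\\ 3\ell+\big((v+i+\ell)\bmod3\big),&\ell=1,2,3,\\ 12,&\ell=4,\ v\ne i,\\ 13,&\ell=4,\ v=i.\end{cases}$$
This rule is symmetric in the two points. At $\epsilon=0$ it gives a regular simplex, whose Gram matrix based at one vertex is positive definite. For small $\epsilon>0$, the distances are therefore realized in $\mathbb R^{23}$.

Let $C_i=\{i\}\times\mathbb Z_8$. Fix $s=(v,g)$, regard $s$ as being at level $0$ from itself, and sum $\sigma_s(y,z)$ over the $64$ pairs $y\in C_i$, $z\in C_{i+1}$.

- A higher level always means a larger distance. Pairs at different levels from $s$ therefore cancel when the second coordinates of $y$ and $z$ are exchanged.
- The pair at level $0$ contributes $\mathbf 1_{v=i}-\mathbf 1_{v=i+1}$. The pair at level $4$ contributes the opposite amount.
- Each of the levels $1,2,3$ contains four pairs. Their sign is $+1$ at two of these levels and $-1$ at the third.

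The sum is $4$ for every $s$, so the average is $1/16$.

Suppose that $p$ is uniform within each class, with class masses $a_0,a_1,a_2$. Rotations of $\mathbb Z_8$ are isometries, so uniqueness in Lemma 2 shows that $N(p)$ and $F(p)$ are also uniform within classes. By (1), the class masses evolve as
$$a_i'=a_i\Big(1\pm\frac{a_{i+1}-a_{i-1}}{16}\Big),\tag{13}$$
with $+$ for $N$ and $-$ for $F$.

We finish with the standard argument for rock–paper–scissors dynamics [8]. Start with positive masses that are not all equal. A limit would be a fixed point of (13), and hence the center or a vertex of the triangle.

The three factors in (13) have mean one, so $a_0a_1a_2$ never increases. It starts below $1/27$, which excludes the center. Near a vertex, one of the two small masses is multiplied in each round by a factor close to $17/16$. That mass is positive, so it cannot tend to zero. This excludes the vertices. ∎

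### Proof of Proposition 3

Describe a fully supported $p$ by three numbers in $(-1,1)$:
$$x=\mathbb E y_1,\qquad a=\mathbb E[y_2\mid y_1=1],\qquad b=\mathbb E[y_2\mid y_1=-1].$$
Put $\alpha=(1+x)/2$, $\beta=(1-x)/2$ and $c=\mathbb Ey_2=\alpha a+\beta b$. Primes denote the same quantities for $F(p)$.

By (5), the chain prefers a site whose first coordinate is opposite to that of the current state. If the two sites have the same first coordinate, it prefers the opposite second coordinate.

The first coordinate is therefore a Markov chain. It leaves $+1$ with probability $1-\alpha^2$ and leaves $-1$ with probability $1-\beta^2$. This gives
$$x'=\frac{2x}{3-x^2}.$$
So $x_t\to0$ geometrically, and $|x'-x|\le|x|/3$.

If both sites have first coordinate $+1$, the chosen second coordinate has mean $a-s_2(1-a^2)/2$. If exactly one does and that site is chosen, the mean is $a$. Averaging over $s\sim F(p)$, and treating $-1$ in the same way, gives
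$$a'=a-\frac{\alpha^2}{2\alpha'}\,c'(1-a^2),\qquad b'=b-\frac{\beta^2}{2\beta'}\,c'(1-b^2).\tag{14}$$
Substituting into $c'=\alpha'a'+\beta'b'$ yields
$$(1+\kappa)c'=c+\frac{(x'-x)(a-b)}2,\qquad \kappa=\frac{\alpha^2(1-a^2)+\beta^2(1-b^2)}2.$$

From some time on, $x^2\le1/7$. Then $0\le\kappa\le0.3$ and $|x'|\le0.7|x|$. If $|c|>10|x|$ at such a time, then $c'$ has the sign of $c$, and
$$|c'|\ge\frac{|c|-|x|/3}{1.3}>0.7|c|\ge10|x'|.$$
The condition $|c|>10|x|$ thus persists. There are two cases.

*Case 1: $|c_t|\le10|x_t|$ for all large $t$.* Then $\sum_t|c_t|<\infty$. By (14), and since $\alpha'\ge\alpha^2$ and $\beta'\ge\beta^2$, each of $1\pm a$ and $1\pm b$ is multiplied in one round by a factor within $|c'|$ of one. These factors are positive, so all four products converge to positive limits.

*Case 2: from some time $t_0$ on, $|c_t|>10|x_t|$ and $c_t$ has constant sign.* By reversing the second coordinate, we may assume $c_t>0$. Then $a_t$ and $b_t$ decrease by (14), while
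$$\frac{a_t+b_t}2\ge c_t-|x_t|>0.$$
Hence $-b_{t_0}<a_t\le a_{t_0}$ and $-a_{t_0}<b_t\le b_{t_0}$ for $t\ge t_0$.

In both cases, $x_t\to0$ and $(a_t,b_t)$ converges in $(-1,1)^2$. The limiting distribution gives positive mass to all four points. ∎
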